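# Minimizing Symmetric Submodular Functions in Few Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\alpha$-orderings of Iwata and Konno (2026) find a nontrivial minimizer of a symmetric submodular function on $n$ elements with $O(n^3)$ oracle calls. Each step of an ordering depends on the previous one, so these calls form $\Theta(n^2)$ adaptive rounds. Algorithms based on general submodular function minimization take nearly linearly many rounds, and the general problem requires $\Omega(n/\log n)$ rounds of polynomially many calls.

We show that the symmetric problem is much less sequential. For every fixed $\varepsilon>0$, a randomized algorithm finds an exact nontrivial minimizer with polynomially many oracle calls in $O(n^\varepsilon)$ rounds, with no assumption on the function values. The algorithm replaces greedy orderings by orderings chosen in advance, and handles a constant fraction of the elements at each step.

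## 1 Introduction

A set function $f:2^V\to\mathbb R$ on an $n$-element set $V$ is *submodular* if
$$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)\qquad(\forall S,T\subseteq V),$$
and *symmetric* if $f(S)=f(V\setminus S)$ for all $S\subseteq V$. The cut function of a capacitated undirected graph has both properties. Generalizing the minimum cut problem, we seek a *nontrivial minimizer*, that is, a set of least value other than $\varnothing$ and $V$.

Queyranne [20] solved this problem with $O(n^3)$ oracle calls by extending the maximum adjacency ordering of Nagamochi and Ibaraki [18]. Nagamochi [17] reached the same bound with the minimum degree ordering. Iwata and Konno [12] placed both in the family of $\alpha$-orderings. They proved that for $\alpha\in[-1,1]$ the last two elements form a contractible pair, which again gives $O(n^3)$ calls. Fox and Woodruff [9] subsequently used the case $\alpha=0$ to work with comparisons alone.

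A second approach reduces the problem to polylogarithmically many general submodular minimizations through isolating cuts [7, 15, 16]. With the algorithm of Jiang [13], or that of Ene and Nguyen [8], it needs $\widetilde O(n^2)$ calls.

Both approaches are highly sequential. A *round* is a batch of oracle calls that may depend only on the answers from earlier rounds. The ordering algorithms take $\Theta(n^2)$ rounds, and the reduction combined with [13] takes $\widetilde O(n)$ rounds. A better general minimization routine cannot help much. Following [1, 4], Chakrabarty, Graur, Jiang, and Sidford [5] proved that general submodular minimization needs $\Omega(n/\log n)$ rounds of polynomially many calls, even with randomization. We know of no earlier algorithm for the symmetric problem that makes polynomially many calls in $n^{1-\Omega(1)}$ rounds.

**Theorem 1.** *For every fixed $\varepsilon\in(0,1]$, there is a randomized algorithm that finds a nontrivial minimizer of any symmetric submodular function with probability at least $1-1/n$, using $n^{O(1/\varepsilon)}$ oracle calls in $O(n^\varepsilon)$ rounds.*

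The improvement is in adaptivity. The total number of calls is a larger polynomial than in [12]. As in the lower bound of [5], computation between rounds is not charged; ours takes $2^{O(n^\varepsilon)}$ arithmetic operations.

The proof combines two kinds of progress. An arbitrary ordering defines a hypergraph in which the minimizer cuts little weight. When most of the degree lies in small hyperedges, random contraction shrinks the ground set. Otherwise, we set many elements aside and describe their sides by a few members of a known family of sets. A final search finds a minimizer from such a description.

Several ingredients have known sources. Random contraction with repetition is due to Karger and Stein [14], and its hypergraph versions to [6, 10]. Our ordering weights are the exchange capacities of adjacent elements in a greedy base [3]. The merging of close pairs resembles the tests of Padberg and Rinaldi [19]. The final search is a centroid cutting-plane method. Its closest predecessor is the low-depth algorithm of Graur, Jiang, and Sidford [11] for minimizers of small cardinality.

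The paper is organized as follows. Section 2 proves inequalities for arbitrary orderings. Section 3 gives the final search, and Section 4 constructs the descriptions it needs. Section 5 presents the reduction step. Section 6 proves Theorem 1.

## 2 Margins and Arbitrary Orderings

We assume that $n$ is sufficiently large in terms of $\varepsilon$, and put $s:=n^{\varepsilon/6}$. Subtracting a constant, we may assume $f(\varnothing)=0$. Symmetry and submodularity imply
$$f(S)+f(T)\ge f(S\setminus T)+f(T\setminus S).\tag{1}$$
For pairwise disjoint sets, write
$$f(A\mid S):=f(S\cup A)-f(S),\qquad \langle A,B\mid S\rangle:=f(A\mid S)-f(A\mid S\cup B).$$
The quantity $\langle A,B\mid S\rangle$ is nonnegative and symmetric in $A$ and $B$. It obeys the chain rule
$$\langle A\cup A',B\mid S\rangle=\langle A,B\mid S\rangle+\langle A',B\mid S\cup A\rangle .$$

For the analysis, fix an inclusionwise minimal nontrivial minimizer $X$, and let $\lambda:=f(X)$. We call $X$ and $V\setminus X$ the *sides*. A set is *pure* if it lies in one side.

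The algorithm maintains a partition of $V$ into *blocks*, which it treats as elements. In Sections 2, 4, and 5, all blocks are pure and each side has at least two blocks. We write $S+v$ and $S-v$ for adding and removing a block.

**Definition 1 (Margin).** The margin of a block $v$ on side $Y$ is $\mu(v):=f(Y-v)-\lambda$.

Margins are nonnegative, and they are positive on the side $X$. By submodularity and symmetry,
$$f(v\mid S)\ge f(v\mid V\setminus Y)=\mu(v)\qquad(v\in Y,\ S\subseteq V\setminus Y).\tag{2}$$

**Lemma 1.** *If three distinct blocks $a,a',a''$ on one side have margins at most $\mu$, then $f(a+a')\le\lambda+3\mu$.*

*Proof.* Let $Y$ be their side. Submodularity for $Y-a$ and $Y-a'$ gives $f(Y-a-a')\le\lambda+2\mu$. Applying (1) to $Y-a-a'$ and $Y-a''$ gives $f(a'')+f(a+a')\le2\lambda+3\mu$. Finally, $f(a'')\ge\lambda$. ∎

**Definition 2 (Frame).** A frame is a pair $(P,Q)$ of disjoint sets of blocks. Let $M$ be the set of the other blocks. The *range* of $v\in M$ and the *budget* of the frame are
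$$g(v):=f(v\mid P)+f(v\mid Q),\qquad B(P,Q):=\langle M\cap X,\ M\setminus X\mid P\rangle .$$

Given an ordering of $M$, let $M_u$ be the set of blocks preceding $u$. For distinct $u,v\in M$, define
$$w(u,v):=\langle u,v\mid P\cup(M_u-v)\rangle .$$
These weights do not depend on the position of $v$. All of them can be obtained in one round of $O(n^2)$ calls.

**Lemma 2.** *For every frame and every ordering of $M$, the following hold.*

(a) *$\sum_{u\ne v}w(u,v)=g(v)$ for each $v\in M$.*

(b) *There are numbers $\delta(u)\ge0$ with $\sum_{u\in M}\delta(u)=2B(P,Q)$ such that $w(u,v)\le\delta(u)$ whenever $u$ and $v$ are on opposite sides.*

(c) *For a side $Y$, let $\Phi:=\sum_{u\in M\cap Y}f(u\mid P\cup M_u)$. Then $\Phi$ lies in an interval of length $B(P,Q)$ that does not depend on the ordering. Moving $v$ to an earlier position changes $\Phi$ by the sum of $w(u,v)$ over the blocks $u$ that it passes on the side opposite to $v$. The change is an increase if $v\in Y$ and a decrease otherwise.*

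*Proof.* The sum in (a) telescopes to $f(v\mid P)-f(v\mid P\cup(M-v))$. By symmetry, $f(v\mid P\cup(M-v))=-f(v\mid Q)$.

For $u$ on side $Y$, put
$$\delta(u):=\langle u,\ M\setminus Y\mid P\cup(M_u\cap Y)\rangle .$$
If $v\notin Y$, then submodularity gives
$$w(u,v)=f(u\mid P\cup(M_u-v))-f(u\mid P\cup(M_u+v))\le\delta(u).$$
By the chain rule, the values $\delta(u)$ on either side sum to $B(P,Q)$. This proves (b).

Bounding each term of $\Phi$ by submodularity and telescoping, we obtain
$$f(M\cap Y\mid P\cup(M\setminus Y))\le\Phi\le f(M\cap Y\mid P).$$
The two bounds differ by $B(P,Q)$. When $v$ passes its immediate predecessor $u$, the marginal value of $v$ rises by $w(u,v)$ and that of $u$ falls by the same amount. This proves (c). ∎

**Lemma 3.** *Let $a$ and $b$ be distinct blocks on one side. Then $B(\{a\},\{b\})\le\mu(a)+\mu(b)$. Moreover, every frame with $a,b\in M$ satisfies*
$$B(P,Q)\le g(a)+g(b)+\mu(a)+\mu(b).$$

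*Proof.* If $Y$ is the common side, then symmetry gives
$$B(\{a\},\{b\})=f(Y-b)+f(Y-a)-f(a)-f(b)\le\mu(a)+\mu(b).$$
By the chain rule, moving a block $v$ from $M$ to $P$ or to $Q$ lowers the budget by a term $\langle v,C\mid S\rangle$, where $P\subseteq S$ and $S\cup C\subseteq P\cup(M-v)$. Such a term lies between $0$ and $g(v)$. The move does not increase any range. Hence
$$B(P,Q)\le g(a)+g(b)+B(P+a,Q+b)\le g(a)+g(b)+B(\{a\},\{b\}).\qquad∎$$

## 3 Minimization with a Small Cover

In this section, we show that a minimizer can be found in few rounds once both sides have short descriptions.

**Proposition 1.** *Given a family $\mathcal H\subseteq2^V$ with $|\mathcal H|\ge2$ and an integer $k$, there is an algorithm that makes $\mathrm{poly}(n,k,|\mathcal H|)$ calls in $O(k^5\log|\mathcal H|)$ rounds and has the following property. If each side is a union of at most $k$ members of $\mathcal H$, then it evaluates a nontrivial minimizer with probability at least $1/2$.*

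*Proof.* We run the following procedure in parallel for all ordered pairs $(x_1,x_0)$ of distinct elements. It suffices to analyze a pair with $x_1\in X$ and $x_0\notin X$.

Call a set *admissible* if it contains $x_1$ but not $x_0$. Let $\mathcal F$ initially consist of all admissible $Y$ such that both $Y$ and $V\setminus Y$ are unions of at most $k$ members of $\mathcal H$. For each $Y$, fix representations $Y=\bigcup_iH_i$ and $V\setminus Y=\bigcup_jH'_j$. We call the at most $k^2$ pairs $(H_i,H'_j)$ the *pairs of $Y$*.

An ordering of $V$ determines a greedy vector $y$, whose entries are the successive marginal values. It satisfies $y(S)\le f(S)$ for all $S$. If the ordering sorts $x\in[0,1]^V$ decreasingly, then summation by parts gives
$$y\cdot x=\int_0^1f(\{v:x_v\ge t\})\,dt.\tag{3}$$

Repeat the following two rounds until $\mathcal F$ is empty.

1. Draw $m$ independent uniform samples from $\mathcal F$ and evaluate $f$ on them.
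2. For each $(H,H')\in\mathcal H^2$ and each sampled value $z$, consider the samples $Y$ that have the pair $(H,H')$ and satisfy $f(Y)\le z$. If there are any, let $x$ be the average of their indicator vectors, and obtain a greedy vector sorting $x$. Then delete from $\mathcal F$ the $\lceil|\mathcal F|/(2k^4)\rceil$ sets $Y$ with the largest values of $\max_y y(Y)$, the maximum being over the vectors just obtained.

Initially $|\mathcal F|\le(|\mathcal H|+1)^k$, so there are $O(k^5\log|\mathcal H|)$ iterations. We show that, with high probability, $X$ is not deleted before a minimizer is sampled.

Put $h:=f-\lambda$. On admissible sets $h$ is nonnegative, so both $h(S\cup T)$ and $h(S\cap T)$ are at most $h(S)+h(T)$. For a pair $(H,H')$ of some member of $\mathcal F$, let $\kappa(H,H')$ be the least value of $h$ on an admissible set that contains $H$ and avoids $H'$. If $L_{ij}$ attains $\kappa(H_i,H'_j)$, then $Y=\bigcup_i\bigcap_jL_{ij}$. Therefore
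$$h(Y)\le k^2\max_{i,j}\kappa(H_i,H'_j).\tag{4}$$

Suppose that no sample is a minimizer. Let $\mathcal G(H,H')$ be the multiset of samples that have the pair $(H,H')$ and satisfy $h(Y)\le k^2\kappa(H,H')$. By (4), every sample lies in at least one of these groups. It lies in at most $k^2$ of them.

Consider a nonempty group, and write $\kappa=\kappa(H,H')$. Then $\kappa>0$, and the group is among those treated in Step 2. For $0<t\le1$, the level sets of its average $x$ are admissible, contain $H$, and avoid $H'$. By (3), the corresponding greedy vector $y$ has average value at least $\lambda+\kappa$ on the group. Since $y(Y)\le\lambda+k^2\kappa$ throughout the group, at least a $1/k^2$ fraction of its members satisfy $y(Y)>\lambda$.

It follows that at least $m/k^4$ samples satisfy $y(Y)>\lambda$ for one of at most $|\mathcal H|^2$ greedy vectors. For fixed $f$, there are at most $(n!+1)^{|\mathcal H|^2}$ such collections of vectors. Take $m$ to be a sufficiently large polynomial in $n$, $k$, and $|\mathcal H|$. Hoeffding's inequality and a union bound then show that, with probability at least $1/2$, every iteration estimates the corresponding fractions of $\mathcal F$ within $1/(2k^4)$.

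In that event, at least $|\mathcal F|/(2k^4)$ members of $\mathcal F$ have $\max_y y(Y)>\lambda$. Since $y(X)\le\lambda$ for every greedy vector, $X$ is not deleted. As $\mathcal F$ eventually becomes empty, a minimizer must be sampled. ∎

## 4 Covering Dominated Blocks

A sequence of blocks has *$k$ changes* if exactly $k$ of its consecutive pairs lie on opposite sides. We now cover the blocks whose marginal values become small after a sequence with few changes.

**Proposition 2.** *Let $P$ be a sequence of blocks and $D$ a set of blocks disjoint from $P$. In one round of $n^{O(1/\varepsilon)}$ calls, one can construct a family $\mathcal H$ of $n^{O(1/\varepsilon)}$ sets of blocks with the following property.*

*Suppose that $P$ has at most $k\ge1$ changes. Suppose also that there are $\mu>0$ and a set $E$ of at most five blocks outside $P$ such that*

- *$E$ contains two blocks $a,b$ on one side with margins at most $\mu$, and*
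- *every $v\in D\setminus E$ satisfies $\mu(v)\ge\mu$ and $f(v\mid P)\le\mu/10$.*

*Then $D$ is covered by $O(ks\log^2n)$ pure members of $\mathcal H$.*

*Proof.* **Construction.** Put $J:=160$, $r:=80J$, and $m:=2\lceil24r/\varepsilon\rceil$. Fix an order of all blocks, to be used inside unordered sets. An *experiment* consists of

- a set $E$ of at most five blocks outside $P$, and a block $a\in E$;
- disjoint subsets $A,T_1,\dots,T_j$ of $D\setminus E$, where $0\le j<J$, $|A|\le r$, and $|T_i|=m$;
- a type, which is 1 or 2.

Let $T:=T_1\cup\dots\cup T_j$ and $W:=D\setminus(E\cup A\cup T)$. Let $S$ be the random sequence obtained by drawing one block uniformly and independently from each $T_i$. The type determines a random sequence, a *line*, and a set $R$:

| Type | Sequence | Line | $R$ |
|---|---|---|---|
| 1 | $a,S,A,P$ | $A,P$ | $T+a$ |
| 2 | $a,A,S,P$ | $T,P$ | $A+a$ |

For $v\in W$ and $u$ on the line, let $\pi_v(u)$ be the expectation of $\langle u,v\mid\text{blocks before }u\rangle$, counted as zero when $u$ is not drawn. We extend $\pi_v$ additively to sets.

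Fix a balanced binary tree on the line, and call its nodes *intervals*. Let $\mathcal D(v_0,t)$ be the partition of the line into maximal intervals $I$ that are single blocks or satisfy $\pi_{v_0}(I)\le t$.

The family $\mathcal H$ contains all single blocks. For every experiment, interval $I$, block $v_0\in W$, and real numbers $t$ and $z$, it also contains
$$\{v\in W:f(v\mid R)<z\},\tag{5}$$
$$\{v\in W:\pi_v(I)>z\},\tag{6}$$
$$\Big\{v\in W:\sum_{I'\in\mathcal D(v_0,t)}\min\{\pi_{v_0}(I'),\pi_v(I')\}\ge z\Big\}.\tag{7}$$
There are $n^{O(1/\varepsilon)}$ experiments, each giving polynomially many distinct sets. To construct them, it suffices to evaluate $f$ on all unions of a prefix of $P$ with $O(1/\varepsilon)$ blocks.

Now assume the hypotheses. Let $Y$ be a side, and let $U\subseteq(D\setminus E)\cap Y$ have at least $2Jm$ blocks. We show that some pure member of $\mathcal H$ contains $\Omega(|U|/(ks\log n))$ blocks of $U$. Applying this repeatedly on both sides, and covering the remaining blocks singly, proves the proposition.

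**Choice of an experiment.** Use the given $E$ and $a$, with type 1 if $a\in Y$ and type 2 otherwise. We will take $T_i\subseteq U$ and $A\subseteq(D\setminus E)\setminus Y$.

For the experiment with $T_1,\dots,T_j$ and $A$, let $c_j(v,A)$ be the total of $\pi_v$ over the blocks of the line opposite to $v$. Call $v$ *light* if $c_j(v,A)\le\mu/40$.

Choose $T_1,\dots,T_J$ successively. Given the first $j$, let $U_j$ be $U$ with their blocks removed. Choose $T_{j+1}\subseteq U_j$ so that the following holds for every allowed $A$:

> If less than a $1/s$ fraction of $U_j$ is light, then less than half of $T_{j+1}$ is light.

A uniformly random $m$-subset fails for a given $A$ with probability at most $2^ms^{-m/2}\le s^{-m/4}\le n^{-2r}$. There are at most $(n+1)^r$ choices of $A$, so a suitable $T_{j+1}$ exists.

Use the frame $(\{a\},\{b\})$, whose budget is at most $2\mu$ by Lemma 3. Order its other blocks by following the experiment's sequence after $a$ and then the fixed order. For $0\le j\le J$, let $\Phi_j(A)$ be the expectation of the quantity $\Phi$ in Lemma 2(c) for the side $Y$, when $S$ is drawn from $T_1,\dots,T_j$. All these numbers lie in one interval of length $2\mu$.

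In both types, a block that is moved into $A$ or $S$, according to its side, passes every block of the line that is opposite to it and present in the sequence. The order inside $A$ or $S$ does not affect $\Phi$. Thus Lemma 2(c) gives, for $j<J$,
$$\Phi_j(A+v)\le\Phi_j(A)-c_j(v,A)\qquad\big(v\in D\setminus(E\cup Y\cup A)\big),\tag{8}$$
$$\Phi_{j+1}(A)\ge\Phi_j(A)+\frac1m\sum_{v\in T_{j+1}}c_j(v,A).\tag{9}$$

Start with $A=\varnothing$. While some block in $D\setminus(E\cup Y\cup A)$ is not light for some $j<J$, add it to $A$. By (8), each addition lowers $\sum_{j<J}\Phi_j(A)$ by more than $\mu/40$. Hence the process stops with $|A|\le80J=r$.

For this $A$, inequality (9) yields some $j<J$ for which the average of $c_j(v,A)$ over $T_{j+1}$ is at most $2\mu/J=\mu/80$. At least half of $T_{j+1}$ is then light. Fix the experiment with this $j$ and $A$. All blocks of $W\setminus Y$ are light. By the choice of $T_{j+1}$, the set $U'$ of light blocks in $U_j$ has $|U'|\ge|U|/(2s)$.

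**Choice of a pure set.** The set $R$ lies on the side of $a$. By (2), the set (5) with $z=\mu$ is pure. For every $v\in W$ outside that set, the marginal value of $v$ falls from at least $\mu$ to at most $\mu/10$ along the line. Hence $\pi_v$ has total at least $9\mu/10$.

Average the numbers $\delta(u)$ of Lemma 2(b) over $S$, using zero when $u$ is not drawn. We obtain weights $\bar\delta$ on the line, of total at most $4\mu$, such that $\pi_v(u)\le\bar\delta(u)$ whenever $u$ and $v$ are opposite.

Put $t:=\mu/(40(k+1))$. Let the *cells* be the maximal intervals that are single blocks, or are pure and have $\bar\delta$-weight at most $t$. The line has at most $k+1$ changes. At each depth of the tree, only $O(k)$ intervals are impure or have weight above $t$. Therefore there are $O(k\log n)$ cells. For each cell $I$, the set (6) with $z=\bar\delta(I)$ lies on the side of $I$.

Let $U''$ consist of the blocks of $U'$ in none of the pure sets found so far. If $U''$ is empty, we are done. Every $v\in U''$ satisfies $\pi_v(I)\le\bar\delta(I)$ on all cells. Let $\bar\pi$ be the average of $\pi_v$ over $U''$. For independent uniform $v_0,v\in U''$, the Cauchy–Schwarz inequality gives
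$$\mathbb E\sum_{\text{cells }I}\min\{\pi_{v_0}(I),\pi_v(I)\}\ \ge\sum_{I:\,\bar\delta(I)>0}\frac{\bar\pi(I)^2}{\bar\delta(I)}\ \ge\ \frac{(9\mu/10)^2}{4\mu}\ >\ \frac\mu5 .$$
The sum on the left never exceeds $4\mu$. Hence, for some $v_0\in U''$, it is at least $\mu/10$ for a $1/40$ fraction of the blocks $v\in U''$. The cells refine $\mathcal D(v_0,t)$, so all these blocks belong to the set (7) with $z=\mu/10$.

This set is pure. Indeed, let $v\in W\setminus Y$, and split the sum in (7) into three parts. Intervals inside $Y$ contribute at most $\mu/40$, because $v$ is light. Intervals disjoint from $Y$ contribute at most $\mu/40$, because $v_0$ is light. The at most $k+1$ impure intervals contribute at most $t$ each. The total is less than $\mu/10$.

We have found $O(k\log n)$ pure members of $\mathcal H$ that cover at least $|U'|/40$ blocks of $U$. One of them has the required size. ∎

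## 5 A Reduction Step

Each block is either *active* or *retired*. A block formed by merging is active exactly when all its constituents are active. Let $N$ be the number of active blocks.

**Proposition 3.** *There are absolute constants $c,p_0>0$ and a randomized procedure with the following property. If $N\ge1000\log^4n$, it makes $n^{O(1/\varepsilon)}$ calls in $O(\log n)$ rounds, and with probability at least $p_0$ it does one of the following.*

1. *It merges blocks so that all blocks remain pure and at most $(1-c)N$ are active.*
2. *It retires at least $cN$ active blocks. It also produces a family of $n^{O(1/\varepsilon)}$ sets, of which $O(s\log^6n)$ pure members cover the newly retired blocks.*

The procedure picks one of three moves uniformly at random. It gives up if the chosen move is undefined. We show that at least one move succeeds with constant probability.

Two elementary facts will be used. If $\ell$ active blocks are each merged with some other block, then $N$ falls by at least $\ell/2$. If each of $\ell$ events has probability at least $\alpha$, then with probability at least $\alpha/2$ at least $\alpha\ell/2$ of them occur.

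### 5.1 Merging close pairs

For distinct active blocks, put
$$d(u,v):=\max\{f(u\mid v),f(v\mid u)\},\qquad\tau(v):=\min_{u\ne v}d(u,v).$$
Let $\theta$ be a median of $\tau$. If $u$ and $v$ are opposite, then (2) gives
$$d(u,v)\ge\max\{\mu(u),\mu(v)\}>0.\tag{10}$$

Let $G$ be the graph on the active blocks in which $u$ and $v$ are adjacent when $d(u,v)\le3\theta$. We use the standard padded decomposition [2]: every graph on at most $n$ vertices has a random partition into clusters of diameter at most $\Delta=O(\log n)$, measured in the whole graph, such that each ball of radius one lies in a single cluster with probability at least $3/4$.

**Move A.** Draw such a partition of $G$. Toss a fair coin for each cluster and for each active block. If $\tau(v)\le\theta$ and the coins of both $v$ and its cluster show heads, merge $v$ with a block attaining $\tau(v)$.

**Lemma 4.** *Either Move A succeeds with constant probability, or $\theta>0$ and two uniformly random distinct active blocks $p,q$ satisfy $B(\{p\},\{q\})=O(\theta\log n)$ with constant probability.*

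*Proof.* If $\theta\le0$, then (10) shows that all merges preserve purity. At least $N/2$ blocks are each merged with probability $1/4$, so Move A succeeds with constant probability.

Assume $\theta>0$. The *low set* of a side consists of its active blocks of margin at most $\theta$. By Lemma 1, a low set with at least four blocks is a clique of $G$. We distinguish two cases.

**Case 1.** *Every low set with at least four blocks has fewer than $N/10$ active blocks within distance $\Delta$.*

With constant probability, each such low set lies in one cluster whose coin shows tails, and the blocks in smaller low sets have tails on their own coins. Condition on the partition and on these coins. No block of a low set initiates a merge, so (10) shows that all merges preserve purity. At least $N/2-2N/10-6\ge N/4$ other blocks initiate a merge with probability $1/4$ each. Thus Move A succeeds with constant probability.

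**Case 2.** *Some low set $L$ with $|L|\ge4$ has at least $N/10$ active blocks within distance $\Delta$.*

With constant probability, both $p$ and $q$ are within distance $\Delta$ of $L$. Take a shortest path $v_0,\dots,v_j=p$ from $L$ to $p$. We claim that
$$f(a\mid p)\le3\theta(2\Delta+1)\qquad(a\in L-v_0).$$
For $j=0$, this follows from Lemma 1. Otherwise, let $C:=\{v_0,\dots,v_{j-1}\}$ and choose $a'\in L\setminus\{v_0,a\}$. Adding $v_i$ to a set containing $v_{i-1}$ increases $f$ by at most $3\theta$. Together with Lemma 1, this gives
$$f(C+a')\le\lambda+3\theta j,\qquad f(C+p+a)\le\lambda+3\theta(j+1).$$
Now (1) gives $f(p+a)+f(a')\le2\lambda+3\theta(2j+1)$. Since $f(p),f(a')\ge\lambda$, the claim follows.

The same argument applies to $q$. Choose distinct $a,b\in L$ other than the starting blocks of the two paths. Both have range $O(\theta\log n)$ in the frame $(\{p\},\{q\})$. Lemma 3 completes the proof. ∎

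### 5.2 Growing a frame

Moves B and C require $\theta>0$ and begin in the same way. They choose $p$ and $q$ as in Lemma 4, fix an order of all blocks, and use the parameters
$$\beta:=10^{-3},\qquad\gamma:=\beta/1000,\qquad\theta_1:=\theta/60,\qquad\theta_2:=\beta\theta_1/4 .$$

Every active block $v\ne p,q$ has a *rate* $\rho(v)$, initially $\rho_0:=(\log^4n)/N$. The *cap* is the largest number $2^i\rho_0$ not exceeding $1/500$.

A *random frame* has $p\in P$ and $q\in Q$. Every other active block $v$ independently joins $P$ with probability $\rho(v)$, or joins $Q$ with probability $\rho(v)$. All remaining blocks form $M$, in the fixed order.

For distinct active blocks $v,v'$, let $\mathcal E(v,v')$ be the event that $v,v'\in M$ and
$$\sum_{u\in M\setminus\{v,v'\}}\min\{w(u,v),w(u,v')\}\ge\theta_2 .$$
The following step is repeated.

1. Estimate all probabilities $\Pr[\mathcal E(v,v')]$ from $O(\log n)$ random frames, in one round. Call $v$ and $v'$ *linked* if the estimate is at least $3\gamma/2$.
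2. If fewer than $\gamma N^2$ ordered pairs are linked, stop and draw a fresh random frame, called the *final frame*.
3. Otherwise, at least $\gamma N/2$ blocks have at least $\gamma N/2$ links each. Choose one of them uniformly as the *center* of this step.
4. If at least $\gamma N/4$ blocks linked to the center have rate equal to the cap, retire these blocks. List them in any order, output all consecutive subsequences of the list, and end the move.
5. Otherwise, double the rates of the blocks linked to the center that are below the cap. Label these blocks with the current step, replacing any earlier label.

Each completed step doubles at least $\gamma N/4$ rates, and each rate doubles $O(\log n)$ times. Hence there are $O(\log n)$ steps.

In a frame, define for $u\in M$ and $t>0$ the hyperedge
$$e(u,t):=\{v\in M-u: v\text{ is active and }w(u,v)>t\}.$$
We call it *large* if it has at least $\beta N$ blocks. Measure sets of pairs $(u,t)$ by length in $t$, summed over $u$. An active block $v\in M$ is *crowded* if the large hyperedges containing it have measure at least $\theta_1$.

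**Lemma 5.** *Suppose $B(\{p\},\{q\})=O(\theta\log n)$. With constant probability, one of the following occurs.*

(a) *Step 4 retires a set covered by $O(\log^2n)$ pure members of its output.*

(b) *The final frame has $|P\cup Q|\le N/20$ and at most $N/20$ crowded blocks. When listed by label, $P$ and $Q$ each have $O(\log^4n)$ changes.*

*Proof.* By Hoeffding's inequality, all estimates are within $\gamma/2$ with probability $1-o(1)$. In that event, linked pairs have probability at least $\gamma$ and unlinked pairs have probability at most $2\gamma$.

Consider one step, and an active block $v\ne p,q$. Let $\bar c(v)$ be the expectation, conditioned on $v\in M$, of the sum of $w(u,v)$ over the blocks $u\in M$ opposite to $v$.

Use the random frame to order all blocks other than $p,q$ as $P-p,\ M,\ Q-q$. Let $\Phi$ be the quantity in Lemma 2(c) for this ordering, the side $X$, and the frame $(\{p\},\{q\})$. Moving $v$ from $Q$ to $P$ passes all of $M$, so
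$$\big|\mathbb E[\Phi\mid v\in P]-\mathbb E[\Phi\mid v\in Q]\big|\ge\bar c(v).$$
The variables $\mathbf 1_{v\in P}-\mathbf 1_{v\in Q}$ are independent, with mean zero and variance $2\rho(v)$. Bessel's inequality gives
$$\frac12\sum_v\rho(v)\bar c(v)^2\le\operatorname{Var}\Phi\le\frac14B(\{p\},\{q\})^2 .$$
Call $v$ *heavy* at this step if $\bar c(v)\ge\gamma\theta_2/2$. Then
$$\sum_{v\text{ heavy}}\rho(v)=O(\log^2n).\tag{11}$$
In particular, there are $O(N/\log^2n)$ heavy blocks. Thus, with probability $1-o(1)$, no center is heavy at its own step. Assume this from now on.

If $v$ and $v'$ are opposite, then every block is opposite to one of them. If they are also linked, it follows that $\bar c(v)+\bar c(v')\ge\gamma\theta_2$. Hence every block linked to the center and opposite to it is heavy.

Suppose that the procedure ends in Step 4. The cap exceeds $1/1000$, so (11) shows that only $O(\log^2n)$ newly retired blocks are opposite to the center. Their list has $O(\log^2n)$ changes, which gives (a).

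Suppose instead that it ends in Step 2. For a crowded block $v$, select large hyperedges containing $v$ of total measure exactly $\theta_1$. Summed over the other active blocks, the measure of the selected hyperedges containing them is at least $\theta_1(\beta N-1)\ge\theta_1\beta N/2$. Each block contributes at most $\theta_1$. Therefore at least $\beta N/4$ blocks $v'$ contribute at least $\theta_2$, and $\mathcal E(v,v')$ holds for each of them.

The expected number of ordered pairs satisfying $\mathcal E$ is at most $3\gamma N^2$. Hence the expected number of crowded blocks is at most $12\gamma N/\beta<N/80$. The expected size of $P\cup Q$ is at most $2+N/250$.

Finally, call a block *irregular* if it is unlabelled or is opposite to the center of its label. By (11), the total rate of the irregular blocks is at most $N\rho_0+O(\log^3n)=O(\log^4n)$. The number of changes in $P$ or $Q$ is at most twice the number of its irregular blocks, plus $O(\log n)$. Markov's inequality now gives all three bounds in (b) with probability at least $1/2$. ∎

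### 5.3 Retiring or contracting

In the final frame, let $\theta^*$ be the $\lceil N/4\rceil$-th largest range of an active block in $M$. Put
$$D:=\{v\in M:v\text{ is active},\ g(v)\le\theta^*,\ \tau(v)\ge\theta\}.$$

**Move B.** Retire $D$. Output the union of the two families that Proposition 2 constructs for $P$ with $\{v\in D:f(v\mid P)\le\theta^*/2\}$, and for $Q$ with $\{v\in D:f(v\mid Q)\le\theta^*/2\}$. Here $P$ and $Q$ are listed by label.

**Move C.** For each $u\in M$, independently draw an exponential random variable $\xi_u$ of mean $\theta^*$. Merge $u$ with all blocks of $e(u,\xi_u)$.

**Lemma 6.** *If the final frame satisfies Lemma 5(b), then Move B succeeds, or Move C succeeds with constant probability.*

*Proof.* We have $|D|\ge N/2-N/4-N/20=N/5$. Let $E$ consist of five blocks of $D$ with the smallest margins, and let $\mu$ be the largest of these five margins. Three blocks of $E$ lie on one side. Lemma 1 and the condition $\tau\ge\theta$ imply $\mu\ge\theta/3>0$.

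**Case 1 ($\mu\ge5\theta^*$).** Each $v\in D$ has $f(v\mid P)\le\theta^*/2$ or $f(v\mid Q)\le\theta^*/2$, and $\theta^*/2\le\mu/10$. Proposition 2 applies to both parts of $D$ with $k=O(\log^4n)$. Thus Move B succeeds.

**Case 2 ($\mu<5\theta^*$).** Applying Lemma 3 to two blocks of $E$ on one side gives $B(P,Q)\le12\theta^*$. We also have $\theta_1<\theta^*/4$.

Take $\delta$ from Lemma 2(b). With probability $\exp(-2B(P,Q)/\theta^*)\ge e^{-24}$, we have $\xi_u\ge\delta(u)$ for all $u$. Condition on this event. All merges then preserve purity, and the variables $\xi_u-\delta(u)$ are again independent exponentials of mean $\theta^*$.

At least $N/4-N/20=N/5$ active blocks of $M$ have range at least $\theta^*$ and are not crowded. The hyperedges $e(u,t)$ with $t<\delta(u)$ have total measure at most $24\theta^*$. Those that are not large have fewer than $\beta N$ blocks each. Hence at most $96\beta N<N/10$ blocks lie in such small hyperedges of measure above $\theta^*/4$.

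By Lemma 2(a), at least $N/10$ active blocks $v$ therefore satisfy
$$\sum_u\max\{w(u,v)-\delta(u),0\}\ge\theta^*-\theta_1-\theta^*/4\ge\theta^*/2 .$$
Each of them is merged with probability at least $1-e^{-1/2}$. Thus Move C succeeds with constant probability. ∎

Lemmas 4, 5, and 6 together prove Proposition 3.

## 6 The Algorithm

One run consists of the following steps.

> 1. Start with all elements as active blocks and with $\mathcal H=\varnothing$.
> 2. While $N\ge1000\log^4n$, evaluate $f$ on every block and apply the procedure of Proposition 3. Add any family it produces to $\mathcal H$. Abandon the run if the procedure gives up or does not reduce $N$ to at most $(1-c)N$.
> 3. Add all current active blocks to $\mathcal H$. Replace each member of $\mathcal H$ by the union of the current blocks that it meets.
> 4. Apply Proposition 1 to $\mathcal H$ with $k=\lceil Cs\log^7n\rceil$, for a sufficiently large constant $C$.

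*Proof of Theorem 1.* Step 2 has $O(\log n)$ iterations. As long as all blocks are pure, either a side is a single block and is evaluated, or Proposition 3 applies. Therefore, with probability at least $p_0^{O(\log n)}=n^{-O(1)}$, either a minimizer is evaluated in Step 2 or every iteration succeeds.

In the latter event, all final blocks are pure, so the replacement in Step 3 keeps pure members pure. Every final retired block contains a block that was retired in some iteration. That block lies in one of the $O(s\log^6n)$ pure sets supplied by that iteration. The $O(\log^4n)$ final active blocks belong to $\mathcal H$ themselves. Thus each side is a union of at most $k$ members of $\mathcal H$, and Step 4 evaluates a minimizer with probability at least $1/2$.

Since $|\mathcal H|=n^{O(1/\varepsilon)}$, one run makes $n^{O(1/\varepsilon)}$ calls. Its number of rounds is
$$O(\log^2n)+O(k^5\log|\mathcal H|)=O(n^{5\varepsilon/6}\log^{36}n)=O(n^\varepsilon).$$
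Perform $n^{O(1)}$ independent runs in parallel, and return a set of least value among all evaluated sets other than $\varnothing$ and $V$. With sufficiently many runs, this set is a nontrivial minimizer with probability at least $1-1/n$. ∎

The factor $s=n^{\varepsilon/6}$ enters only through the choice of the sets $T_i$ in Proposition 2. We leave open whether polylogarithmically many rounds suffice with polynomially many calls.
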